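\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dir}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Uniqueness of sensitivity indices for multivariate outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace-based Sobol index of a vector output is known to be the only isometry-invariant index of the form $\Tr(MC_\bu)/\Tr(M\Sigma)$. We prove its uniqueness among all indices that meet four qualitative requirements, none of which mentions means or variances. No formula and no regularity are assumed. We also classify the continuous indices that meet the first three requirements, characterize the affine-invariant index $\Tr(\Sigma^{-1}C_\bu)/k$, and treat functional outputs.
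\end{abstract}

\section{Introduction}

When the parameters of a numerical model are uncertain, one wants to know which of them matter. Global sensitivity analysis treats them as independent random variables and gives a score to each group $\bu$ of parameters. For a real output, the usual score is the Sobol index \cite{Sobol}, the fraction of the variance explained by the group. For an output in $\R^k$, the total and explained variances become matrices $\Sigma$ and $C_\bu$, and one has to decide how to compare them.

Gamboa, Janon, Klein and Lagnoux \cite[Proposition 3.1]{GJKL13} proved that $\Tr(C_\bu)/\Tr(\Sigma)$, which had been used in \cite{Lamboni}, is the only isometry-invariant index of the form $\Tr(MC_\bu)/\Tr(M\Sigma)$ with $M$ a fixed matrix. They returned to the question in \cite[Sections 3 and 4]{GJKL14}. There the same form is assumed, and uniqueness is shown to fail without it, since $\Tr(\Sigma^{-1}C_\bu)/k$ is also invariant. To our knowledge, these are still the strongest uniqueness statements for vector outputs. They do not cover the many indices introduced since, which use the whole conditional distribution of the output through divergences \cite{BHP}, contrasts \cite{FKR}, the Cram\'er--von Mises distance \cite{GKL}, kernels \cite{DaVeiga} or general uncertainty functionals \cite{BectZhu}.

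In this note, we remove the assumption on the form of the index. We allow any function of the law of the conditional distribution of the output. We ask that it increase from $0$ to $1$ with the group, that it report no interaction between inputs that do not interact, and that independent additive noise leave the ranking of the groups unchanged. We show that every such index is $\Tr(MC_\bu)/\Tr(M\Sigma)$ for a fixed $M$. The hypothesis of \cite{GJKL13} thus becomes a conclusion, and isometry invariance singles out the trace index in this much larger class (Section \ref{s:main}). We then replace the requirement on noise by continuity. This gives a second classification, which accounts for the competing index of \cite{GJKL14} (Section \ref{s:cont}). Section \ref{s:hilbert} deals with outputs in a Hilbert space.

The variance of a single distribution has several known characterizations: by additivity and monotonicity in the convex order \cite{PST,Whitmeyer}, among Jensen gaps \cite{HuWang}, and among scatter functionals \cite{Virta}. Our problem has an additional difficulty, because an index is not assumed to come from a measure of dispersion, nor to depend on conditional means only. The noise in Lemma \ref{l:flat} adapts the geometric sums of Ruzsa and Sz\'ekely \cite{RS} and of Pomatto, Strack and Tamuz \cite{PST}. The link between measures of information and concave functionals, used in \eqref{e:gap}, is classical \cite{DeGroot,FK}.

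\section{Definitions and Properties}

\subsection{Preliminaries}

Fix $k\ge1$. A \emph{model} consists of finitely many independent inputs $X_1,\dots,X_p$, with values in standard Borel spaces, and of an output $Y=f(X_1,\dots,X_p)\in L^2(\Omega,\R^k)$ whose covariance matrix $\Sigma$ is positive definite. We denote the model by $f$. For $\bu\subset\{1,\dots,p\}$, let $X_\bu=(X_i)_{i\in\bu}$, let $\sim\!\bu$ be the complement of $\bu$, and let $C_\bu$ be the covariance matrix of $\E(Y|X_\bu)$. The indices of \cite{GJKL13,GJKL14} are
\[
S^\bu(M;f)=\frac{\Tr(MC_\bu)}{\Tr(M\Sigma)},\qquad
S_\bu(f)=\frac{\Tr(C_\bu)}{\Tr(\Sigma)},\qquad
T_\bu(f)=\frac{\Tr(\Sigma^{-1}C_\bu)}{k}.
\]
We call $S_\bu$ the \emph{trace index}. In \cite{GJKL13}, $M$ is any matrix such that $\Tr(MV)\neq0$ for all positive definite $V$. This quantity then has a constant sign, and it only depends on the symmetric part of $M$. So we obtain the same indices by taking $M$ symmetric, positive semidefinite and nonzero.

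\subsection{Requirements on an index}

An \emph{index} is any rule $S$ that assigns a real number $S^\bu(f)$ to every model and every subset $\bu$ of its inputs. It is thus defined for all $p$ and all input distributions. We consider the following requirements.

\begin{description}
\item[(H1) Information.] $S^\bu(f)$ only depends on the law of the random measure $\mathbb P_{Y|X_\bu}$, the conditional distribution of $Y$ given $X_\bu$.
\item[(H2) Monotonicity.] If $\bu\subset\bv$, then $0=S^\emptyset(f)\le S^\bu(f)\le S^\bv(f)\le S^{\{1,\dots,p\}}(f)=1$.
\item[(H3) No spurious interaction.] If $f(x)=g(x_{\sim\{j\}})+h(x_{\sim\{i\}})$ with $i\ne j$, then, for every $\bu$ containing neither $i$ nor $j$,
\[
S^{\bu\cup\{i,j\}}(f)-S^{\bu\cup\{j\}}(f)=S^{\bu\cup\{i\}}(f)-S^{\bu}(f).
\]
\item[(H4) Stable ranking.] If $W\in L^2(\Omega,\R^k)$ is an additional independent input, then, for all $\bu,\bv\subset\{1,\dots,p\}$,
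\[
S^\bu(f)\le S^\bv(f)\iff S^\bu(f+W)\le S^\bv(f+W).
\]
\end{description}

Requirements (H1) and (H2) say that $S^\bu$ measures what $X_\bu$ reveals about $Y$. By (H3), when two inputs do not interact, the gain from learning one of them is the same whether or not the other is known. By (H4), a measurement error does not change which of two groups is the more important.

\subsection{Examples}

\begin{proposition}\label{p:easy}
Let $S^\bu(f)=\Tr(MC_\bu)/\Tr(M\Sigma)$, where the nonzero positive semidefinite matrix $M$ may depend on the law of $Y$. Then $S$ satisfies {\rm(H1)--(H3)}. If $M$ is constant, $S$ also satisfies {\rm(H4)}.
\end{proposition}

\noindent\emph{Proof:} (H1) is clear. Let $f=\sum_\bv f_\bv$ be the Hoeffding decomposition. We have $C_\bu=\sum_{\bv\subset\bu}\mathrm{Cov}(f_\bv)$, which gives (H2). In the situation of (H3), the mixed difference of $f$ in $x_i$ and $x_j$ is zero. Hence $f_\bv=0$ whenever $\bv\supset\{i,j\}$, and (H3) follows. Finally, adding $W$ does not change $C_\bu$. \qed

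\medskip
Each of (H1), (H3) and (H4) is needed for uniqueness, even under isometry invariance. The total index $1-S_{\sim\bu}$ satisfies all the requirements except (H1). The index $(S_\bu)^2$ satisfies all except (H3). For $k\ge2$, the index $T_\bu$ satisfies all except (H4).

\section{The trace index is the only possible choice}\label{s:main}

Our main result is a converse of Proposition \ref{p:easy}. We say that an invertible matrix $O$ \emph{preserves rankings} if $S^\bu(f)\le S^\bv(f)\Leftrightarrow S^\bu(Of)\le S^\bv(Of)$ for all $f,\bu,\bv$. This is weaker than invariance of $S$ under $O$.

\begin{theorem}\label{t:main}
Let $S$ be an index satisfying {\rm(H1)--(H4)}.
\begin{enumerate}
\item There is a nonzero symmetric positive semidefinite matrix $M$, unique up to a positive factor, such that $S^\bu(f)=S^\bu(M;f)$ for all $f$ and $\bu$.
\item If the linear isometries of $\R^k$ preserve rankings, then $S$ is the trace index.
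\item If the positive diagonal matrices preserve rankings, then $S$ is the scalar Sobol index of one fixed coordinate of the output.
\end{enumerate}
\end{theorem}

By Proposition \ref{p:easy}, point (ii) contains the uniqueness results of \cite{GJKL13,GJKL14}. Point (iii) shows that, under (H1)--(H4), an index that involves several coordinates must depend on their units.

We first derive a chain rule from (H3). We then classify the unnormalized functionals that are invariant under noise. Finally, we use (H4) to reduce the theorem to that classification.

\subsection{A chain rule}

Let $\cP$ be the set of laws on $\R^k$ with a finite second moment. We write $m(\alpha)=\int y\,\alpha(dy)$, also for signed measures, and $v(\alpha)=\int|y-m(\alpha)|^2\alpha(dy)$. A law is \emph{regular} if its covariance matrix is positive definite. We say that $\alpha$ is \emph{dominated} by $\nu$ if $\alpha\le c\nu$ for some constant $c$.

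An \emph{experiment} is a probability measure $\Pi$ on $\cP$ whose barycenter $\bar\Pi=\int\alpha\,\Pi(d\alpha)$ belongs to $\cP$. For $Y\in L^2$, we denote by $[Y|Z]$ the law of $\mathbb P_{Y|Z}$. It is an experiment, and its barycenter is the law of $Y$. Let $\dir\alpha$ be the experiment concentrated at $\alpha$, and let $\Lambda_\alpha=[Y|Y]$ for $Y\sim\alpha$. For $\omega\in\cP$, let $\Pi*\omega$ be the image of $\Pi$ under $\alpha\mapsto\alpha*\omega$. Thus $[Y+W|Z]=[Y|Z]*\omega$ when $W\sim\omega$ is independent of $(Y,Z)$.

The letters $U,U'$ denote uniform variables on $[0,1]$, independent of each other and of the variables already introduced. We fix a measurable map $\kappa$ such that $\kappa(\alpha,U)\sim\alpha$ for all $\alpha$. Such a map exists for laws on any standard Borel space \cite[Lemma 3.22]{Kallenberg}. Every experiment $\Pi$ equals $[\kappa(A,U)|A]$ with $A\sim\Pi$.

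Let $F$ be a real function defined on the experiments whose barycenter lies in a given subset of $\cP$. We call $F$ \emph{admissible} if, on its domain, $F(\dir\alpha)=0$, $F[Y|Z]\le F[Y|Z,Z']$, and
\begin{equation}\label{e:mod}
F[Y|A,B,Z]+F[Y|Z]=F[Y|A,Z]+F[Y|B,Z]
\end{equation}
whenever $A,B,Z,W$ are independent and $Y=g(A,Z,W)+h(B,Z,W)$. In particular, $0\le F(\Pi)\le F(\Lambda_{\bar\Pi})$.

If $S$ satisfies (H1)--(H3), then
\begin{equation}\label{e:s}
S^\bu(f)=s[Y|X_\bu],
\end{equation}
where $s$ is admissible on the experiments with a regular barycenter, and $s(\Lambda_\nu)=1$. Only monotonicity needs a comment, since $Z$ and $Z'$ may be dependent. We can realize the law of $(Z,Z',Y)$ with $Z'$ a function of $(Z,U)$ and $Y$ a function of $(Z,Z',U')$. Then $[Y|Z,Z']=[Y|Z,U]$, and (H2) applies.

\begin{lemma}\label{l:chain}
Let $\nu\in\cP$, and let $F$ be admissible on the experiments with barycenter $\nu$.
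\begin{enumerate}
\item $F$ has an admissible extension $F_\nu$ to the experiments with barycenter dominated by $\nu$, such that
\begin{equation}\label{e:ext}
\lambda F_\nu(\Pi)=F\big(\lambda\Pi+(1-\lambda)\Gamma\big)-F\big(\lambda\dir{\bar\Pi}+(1-\lambda)\Gamma\big)
\end{equation}
whenever $0<\lambda\le1$ and $\lambda\bar\Pi+(1-\lambda)\bar\Gamma=\nu$.
\item For finite convex combinations,
\begin{equation}\label{e:chain}
F_\nu\Big(\sum_i\lambda_i\Pi_i\Big)=F_\nu\Big(\sum_i\lambda_i\dir{\bar\Pi_i}\Big)+\sum_i\lambda_iF_\nu(\Pi_i).
\end{equation}
The function $\psi(\alpha)=F_\nu(\Lambda_\alpha)$ is concave, and
\begin{equation}\label{e:gap}
F_\nu\Big(\sum_i\lambda_i\dir{\alpha_i}\Big)=\psi\Big(\sum_i\lambda_i\alpha_i\Big)-\sum_i\lambda_i\psi(\alpha_i).
\end{equation}
\item Let $\mu$ be a law dominated by $\nu$. For a signed measure $a$ of total mass zero with $|a|\le\mu$, set $D_\mu(a)=F_\nu(\frac12\dir{\mu+a}+\frac12\dir{\mu-a})$. If $a,b$ have total mass zero and $|a|,|b|\le\mu/2$, then
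\begin{equation}\label{e:par}
D_\mu(a+b)+D_\mu(a-b)=2D_\mu(a)+2D_\mu(b),\qquad D_\mu(2a)=4D_\mu(a).
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} (i) Take independent variables $A\sim\Pi$, $B\sim\Gamma$ and $Z\sim\mathrm{Bernoulli}(\lambda)$, and apply \eqref{e:mod} to $Y=Z\kappa(A,U)+(1-Z)\kappa(B,U)$. This shows that the right-hand side of \eqref{e:ext} is unchanged when $\Gamma$ is replaced by $\dir{\bar\Gamma}$. For fixed $\Pi$, it is therefore a function $\Delta(\lambda)$ of $\lambda$ alone, defined when $\lambda\bar\Pi\le\nu$. It equals $F[Y|A,Z]-F[Y|Z]$, so it is nonnegative.

Replacing $(\lambda+\lambda')\Pi$ by $(\lambda+\lambda')\dir{\bar\Pi}$ in two steps gives $\Delta(\lambda+\lambda')=\Delta(\lambda)+\Delta(\lambda')$. Hence $\Delta$ is linear, and we define $F_\nu(\Pi)$ as its slope. When $\bar\Pi=\nu$, the choice $\lambda=1$ gives $F_\nu(\Pi)=F(\Pi)$.

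To check admissibility, let $Y\sim\alpha$, and write $\nu=\lambda\alpha+(1-\lambda)\beta$ with $0<\lambda<1$. Put $Y'=JY+(1-J)Y''$, where $J\sim\mathrm{Bernoulli}(\lambda)$ and $Y''\sim\beta$ are new independent variables. Then
\[
\lambda F_\nu[Y|Z]=F[Y'|Z,J]-F[Y'|J].
\]
The three properties of $F_\nu$ follow from those of $F$, with $(Z,J)$ and $(W,Y'')$ in place of $Z$ and $W$.

(ii) Choose $\lambda$ and $\Gamma$ as in \eqref{e:ext} for $\Pi=\sum_i\lambda_i\Pi_i$. In $F(\lambda\Pi+(1-\lambda)\Gamma)$, replace the $\Pi_i$ by the $\dir{\bar\Pi_i}$ one at a time. The $i$th replacement lowers the value by $\lambda\lambda_iF_\nu(\Pi_i)$. Then replace $\sum_i\lambda_i\dir{\bar\Pi_i}$ by $\dir{\bar\Pi}$. Adding up the decrements gives \eqref{e:chain}. Since $\alpha\mapsto\Lambda_\alpha$ is affine, the choice $\Pi_i=\Lambda_{\alpha_i}$ gives \eqref{e:gap}. Concavity follows from $F_\nu\ge0$.

(iii) Let $A,B$ be fair signs and $J$ a fair bit, all independent, and put
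\[
Y=J\kappa(\mu+2Aa,U)+(1-J)\kappa(\mu+2Bb,U).
\]
The law of $Y$ given $(A,B)$ is $\mu+Aa+Bb$. By \eqref{e:mod} with $Z$ constant, $F_\nu[Y|A,B]=D_\mu(a)+D_\mu(b)$. Splitting according to the sign of $AB$ and using \eqref{e:chain}, we also get $F_\nu[Y|A,B]=\frac12D_\mu(a+b)+\frac12D_\mu(a-b)$. The second identity is the case $b=a$. \qed

\subsection{Functionals invariant under noise}

The next lemma provides a noise that makes two given laws almost equal, uniformly in the tails.

\begin{lemma}\label{l:flat}
Let $\alpha,\beta\in\cP$. There are laws $\tau_N\in\cP$ and positive numbers $\eta_N\to0$ such that
\[
\alpha*\tau_N\ge(1-\eta_N)\,\beta*\tau_N,\qquad \beta*\tau_N\ge(1-\eta_N)\,\alpha*\tau_N.
\]
If $\alpha$ and $\beta$ are centered, one can take $\eta_N=O(1/N)$ and $v(\tau_N)=O(N)$.
\end{lemma}

\noindent\emph{Proof:} For $N\ge2$, let $\theta=1-1/N$ and $G_\alpha=(1-\theta)\sum_{j\ge0}\theta^j\alpha^{*j}\in\cP$. Then $G_\alpha\ge\theta\,\alpha*G_\alpha$.

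Let $\varphi(z)=(1+|z|^2)^{1/2}$, and let $\rho_N$ be the probability density proportional to $\exp(-\varphi(z/\sqrt N))$. We have $|\nabla\varphi|\le1$ and $\nabla^2\varphi\le\Id_k$. Taylor's formula gives
\[
\rho_N(z-y)\ge\rho_N(z)\exp\Big(\frac{\nabla\varphi(z/\sqrt N)\cdot y}{\sqrt N}-\frac{|y|^2}{2N}\Big).
\]
By Jensen's inequality,
\[
\alpha*\rho_N\ge e^{-r(\alpha)}\rho_N,\qquad\text{where}\quad r(\alpha)=\frac{|m(\alpha)|}{\sqrt N}+\frac1{2N}\int|y|^2\alpha(dy).
\]
Set $\tau_N=\rho_N*G_\alpha*G_\beta$. Then $\alpha*\tau_N\ge e^{-r(\alpha)}\tau_N\ge\theta e^{-r(\alpha)}\beta*\tau_N$, and symmetrically. So $\eta_N=1/N+r(\alpha)+r(\beta)$ is suitable. In the centered case, $\eta_N=O(1/N)$ and $v(\tau_N)=v(\rho_N)+(N-1)(v(\alpha)+v(\beta))=O(N)$. \qed

\begin{proposition}\label{p:core}
Let $\Phi$ be admissible on the set of all experiments, with $\Phi(\Pi*\omega)=\Phi(\Pi)$ for all $\Pi$ and all $\omega\in\cP$. Then there is a positive semidefinite quadratic form $Q$ on $\R^k$ such that
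\[
\Phi[Y|Z]=\E\,Q\big(\E(Y|Z)-\E Y\big)\qquad\text{for all $Y\in L^2$ and all $Z$.}
\]
\end{proposition}

\noindent\emph{Proof:} \emph{Step 1: $\Phi$ itself satisfies the chain rule.} Let $\Phi_\nu$ be given by Lemma \ref{l:chain}, applied to the restriction of $\Phi$ to the barycenter $\nu$. We show that $\Phi_\nu=\Phi$ on the domain of $\Phi_\nu$. By \eqref{e:ext}, we always have $\Phi_{\nu*\tau}(\Pi*\tau)=\Phi_\nu(\Pi)$.

Fix $\nu$ and $\Pi$, with $\bar\Pi$ dominated by $\nu$. For $\omega\in\cP$ and a law $\alpha$ dominated by $\omega$, put $\ell_\omega(\alpha)=\Phi_{\nu*\omega}(\Pi*\alpha)\ge0$. Then
\[
\ell_\omega(\omega)=\Phi_\nu(\Pi),\qquad \ell_{\omega*\tau}(\alpha*\tau)=\ell_\omega(\alpha).
\]
The function $\ell_\omega$ is affine. Indeed, let $\alpha=t\alpha_1+(1-t)\alpha_0$. Take independent $A\sim\Pi$ and $J\sim\mathrm{Bernoulli}(t)$, and put $Y=\kappa(A,U)+\kappa(\alpha_J,U')$. The difference $\Phi_{\nu*\omega}[Y|A,J]-\Phi_{\nu*\omega}[Y|J]$ equals $\ell_\omega(\alpha)$ by \eqref{e:mod}. It equals $t\ell_\omega(\alpha_1)+(1-t)\ell_\omega(\alpha_0)$ by \eqref{e:chain}.

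Since $\ell_\omega$ is affine and nonnegative, $\alpha\ge(1-\eta)\beta$ with $0<\eta<1$ implies $\ell_\omega(\alpha)\ge(1-\eta)\ell_\omega(\beta)$. For any $\alpha,\beta$ dominated by $\omega$ and for large $N$, Lemma \ref{l:flat} therefore gives
\[
\ell_\omega(\alpha)=\ell_{\omega*\tau_N}(\alpha*\tau_N)\ge(1-\eta_N)\,\ell_{\omega*\tau_N}(\beta*\tau_N)=(1-\eta_N)\,\ell_\omega(\beta).
\]
Hence $\ell_\omega$ is constant, equal to $\Phi_\nu(\Pi)$.

Now let $\nu'$ also dominate $\bar\Pi$, and put $\sigma=(\nu+\nu')/2$. The choice $\omega=\nu'*\sigma$, $\alpha=\nu*\nu'$ gives
\[
\Phi_\nu(\Pi)=\Phi_{\nu*\nu'*\sigma}(\Pi*\nu*\nu').
\]
The right-hand side is symmetric in $\nu$ and $\nu'$, so $\Phi_\nu(\Pi)=\Phi_{\nu'}(\Pi)$. Taking $\nu'=\bar\Pi$, we get $\Phi_\nu(\Pi)=\Phi(\Pi)$. Thus \eqref{e:chain}--\eqref{e:par} hold for $\Phi$ and for $\psi(\alpha)=\Phi(\Lambda_\alpha)$, with no domination condition involving $\nu$.

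\medskip
\emph{Step 2: there is a constant $K$ such that $\psi\le Kv$.} Apply \eqref{e:mod} to $Y=A+B$, with independent $A\sim\alpha$ and $B\sim\beta$. We get
\[
\psi(\alpha*\beta)=\Phi(\Lambda_\alpha*\beta)+\Phi(\Lambda_\beta*\alpha)=\psi(\alpha)+\psi(\beta).
\]
Also $\psi(\delta_y)=0$, so $\psi$ is translation invariant. We now use an infinite convolution, in the spirit of \cite{RS,FMT}. If no $K$ exists, there are centered laws $\alpha_j$ with $\psi(\alpha_j)>4^jv(\alpha_j)>0$. Choose integers $n_j\ge1$ and $t_j\in(0,1]$ with $n_jt_jv(\alpha_j)=2^{-j}$, and put
\[
\beta_j=t_j\alpha_j^{*n_j}+(1-t_j)\delta_0.
\]
Then $\beta_j$ is centered and $v(\beta_j)=2^{-j}$. By concavity and additivity, $\psi(\beta_j)\ge2^j$. A series of independent variables with laws $\beta_j$ converges in $L^2$. Its law $\beta$ is, for each $j$, the convolution of $\beta_j$ with an element of $\cP$. So $\psi(\beta)\ge2^j$ for all $j$, which is impossible.

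\medskip
\emph{Step 3: two-point experiments.} Let $L_\mu$ be the vector space of signed measures $a$ of total mass zero such that $|a|\le c\mu$ for some $c>0$. By \eqref{e:par}, the formula $D_\mu(a)=4^nD_\mu(2^{-n}a)$, for large $n$, extends $D_\mu$ to $L_\mu$. The extension satisfies the parallelogram law. We have $0\le D_\mu(a)\le\psi(\mu)$ when $|a|\le\mu$. Choosing $n\in\mathbb Z$ with $c\le2^n<2c$, we deduce that
\begin{equation}\label{e:bound}
0\le D_\mu(a)\le4c^2Kv(\mu)\qquad\text{if }|a|\le c\mu.
\end{equation}
As in \cite{JvN}, the parallelogram law makes $\frac14(D_\mu(a+b)-D_\mu(a-b))$ additive in each of $a$ and $b$. By \eqref{e:bound}, this expression is bounded along segments, so it is bilinear. Thus $D_\mu$ is a positive semidefinite quadratic form. Moreover $D_{\mu*\tau}(a*\tau)=D_\mu(a)$ for all $\tau\in\cP$.

We claim that $m(a)=0$ implies $D_\mu(a)=0$. After multiplying $a$ by a constant and translating, we may assume that $|a|\le\mu$ and that $\mu$ is centered. Lemma \ref{l:flat}, applied to the centered laws $\mu+a$ and $\mu-a$, gives $|a*\tau_N|\le\eta_N\,\mu*\tau_N$. By \eqref{e:bound},
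\[
D_\mu(a)=D_{\mu*\tau_N}(a*\tau_N)\le4K\eta_N^2\big(v(\mu)+v(\tau_N)\big)=O(1/N).
\]
This proves the claim.

By the Cauchy--Schwarz inequality, $D_\mu(a)$ then depends on $a$ only through $m(a)$. If $a\in L_\mu$ and $a'\in L_{\mu'}$ satisfy $m(a)=m(a')$, then $m(a*\mu')=m(a'*\mu)$, and
\[
D_\mu(a)=D_{\mu*\mu'}(a*\mu')=D_{\mu*\mu'}(a'*\mu)=D_{\mu'}(a').
\]
Hence $D_\mu(a)=Q(m(a))$ for a function $Q$ that does not depend on $\mu$. It is a positive semidefinite quadratic form, because $m$ maps $L_\mu$ linearly onto $\R^k$ when $\mu$ is the standard Gaussian law.

Set $V[Y|Z]=\E\,Q(\E(Y|Z)-\E Y)$. It remains to show that $\Phi=V$.

\medskip
\emph{Step 4: finitely supported experiments.} Let $\xi(\alpha)=\psi(\alpha)-V(\Lambda_\alpha)$. By \eqref{e:gap} and Step 3,
\[
\psi\Big(\frac{\alpha+\beta}2\Big)-\frac{\psi(\alpha)+\psi(\beta)}2=Q\Big(\frac{m(\alpha)-m(\beta)}2\Big).
\]
The function $\alpha\mapsto V(\Lambda_\alpha)$ satisfies the same identity. So $\xi(\frac{\alpha+\beta}2)=\frac12(\xi(\alpha)+\xi(\beta))$. By Step 2, $|\xi|\le K'v$ for some $K'$.

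Let $Y=\kappa(\alpha,U)$ and $I_n=\lfloor2^nU\rfloor$, and let $\alpha_{n,i}$ be the law of $Y$ given $I_n=i$. Then
\[
|\xi(\alpha)|=\Big|2^{-n}\sum_{i=0}^{2^n-1}\xi(\alpha_{n,i})\Big|\le K'\,\E\big|Y-\E(Y|I_n)\big|^2.
\]
The right-hand side tends to zero by martingale convergence. Thus $\xi=0$, and \eqref{e:gap} gives $\Phi=V$ on finitely supported experiments.

\medskip
\emph{Step 5: general experiments.} Let $Z_n$ be finite-valued functions of $Z$ whose $\sigma$-fields increase to that of $Z$. Then $\Phi[Y|Z]\ge\Phi[Y|Z_n]=V[Y|Z_n]$, and $V[Y|Z_n]\to V[Y|Z]$. So $\Phi\ge V$.

For the reverse inequality, we may add an independent standard Gaussian vector to $Y$, since this changes neither $\Phi$ nor $V$. Then $Y$ has a conditional density $q(z,y)$ given $Z=z$ which is positive, uniformly bounded, and continuous in $y$. Split $[-n,n)^k$ into cubes of side $2^{-n}$. On each cube, let $q_n(z,\cdot)$ be the infimum of $q(z,\cdot)$ over that cube, rounded down to a multiple of $2^{-n}$. Put $q_n(z,\cdot)=0$ outside $[-n,n)^k$. Then $0\le q_n\le q$, $q_n\to q$ pointwise, and $z\mapsto q_n(z,\cdot)$ takes finitely many values.

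Consider the event $E_n=\{Uq(Z,Y)<q_n(Z,Y)\}$, whose probability tends to $1$. Let $J_n$ equal the function $q_n(Z,\cdot)$ on $E_n$, and an extra symbol on $E_n^c$. It takes finitely many values. On $E_n$, the law of $Y$ given $(Z,J_n)$ has a density proportional to $q_n(Z,\cdot)$, so it is determined by $J_n$.

Apply \eqref{e:chain} to $[Y|Z,J_n]$, split according to the values of $J_n$. In the last sum of \eqref{e:chain}, only the term corresponding to $E_n^c$ can be nonzero, and Step 2 bounds it by $K\E(|Y|^2\mathbf 1_{E_n^c})$. With Step 4, we obtain
\[
\Phi[Y|Z]\le\Phi[Y|Z,J_n]\le V[Y|J_n]+K\E\big(|Y|^2\mathbf 1_{E_n^c}\big)\le V[Y|Z,J_n]+o(1).
\]
On $E_n$, the variable $\E(Y|Z,J_n)$ equals $\int yq_n(Z,y)\,dy\big/\!\int q_n(Z,y)\,dy$. This ratio tends almost surely to $\E(Y|Z)$ by dominated convergence. So $\E(Y|Z,J_n)\to\E(Y|Z)$ in probability. The convergence holds in $L^2$, because the squared norms of the conditional expectations of $Y$ are uniformly integrable. Hence $V[Y|Z,J_n]\to V[Y|Z]$, and $\Phi\le V$. \qed

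\subsection{Proof of Theorem \ref{t:main}}\label{ss:proof}

Let $s$ be as in \eqref{e:s}. For $\nu$ regular and $\omega\in\cP$, put $c(\nu,\omega)=s(\Lambda_\nu*\omega)$. We first show that
\begin{equation}\label{e:scale}
c(\nu,\omega)>0,\qquad s(\Pi*\omega)=c(\nu,\omega)\,s(\Pi)\quad\text{whenever }\bar\Pi=\nu.
\end{equation}
Let $\Pi$ and $\Pi'$ have barycenter $\nu$, and let $0<t<1$. Consider the model with inputs $A\sim\Pi$, $B\sim\Pi'$, $Z\sim\mathrm{Bernoulli}(t)$ and $U$, and with output $Y=Z\kappa(A,U)+(1-Z)\kappa(B,U)$. We have $[Y|A,Z]=t\Pi+(1-t)\dir\nu$. By \eqref{e:chain}, the group $(A,Z)$ has index $t\,s(\Pi)$. Similarly, the group $(B,Z)$ has index $(1-t)s(\Pi')$. The same computation applies after adding a noise with law $\omega$. So (H4) gives
\[
t\,s(\Pi)\le(1-t)\,s(\Pi')\iff t\,s(\Pi*\omega)\le(1-t)\,s(\Pi'*\omega).
\]
The choice $\Pi=\Lambda_\nu$, $\Pi'=\dir\nu$ shows that $c(\nu,\omega)>0$. The choice $\Pi'=\Lambda_\nu$ shows that $s(\Pi)\le r\Leftrightarrow s(\Pi*\omega)\le r\,c(\nu,\omega)$ for all $r>0$. This proves \eqref{e:scale}.

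It follows from \eqref{e:scale} that $c(\nu,\omega*\tau)=c(\nu,\omega)\,c(\nu*\omega,\tau)$. Fix a regular law $\gamma$, and put $w(\nu)=c(\nu,\gamma)/c(\gamma,\nu)$ for $\nu$ regular. Then
\begin{equation}\label{e:w}
w(\nu*\omega)\,c(\nu,\omega)=\frac{c(\nu,\omega*\gamma)}{c(\gamma,\nu*\omega)}
=\frac{c(\nu,\gamma)\,c(\nu*\gamma,\omega)}{c(\gamma,\nu)\,c(\gamma*\nu,\omega)}=w(\nu).
\end{equation}
For an arbitrary experiment $\Pi$, define
\[
\Phi(\Pi)=w(\bar\Pi*\gamma)\,s(\Pi*\gamma).
\]
This function is admissible, since the noise with law $\gamma$ can be included in the variable $W$ of \eqref{e:mod}. By \eqref{e:scale} and \eqref{e:w}, $\Phi(\Pi*\omega)=\Phi(\Pi)$ for all $\omega$, and $\Phi(\Pi)=w(\bar\Pi)s(\Pi)$ when $\bar\Pi$ is regular.

Proposition \ref{p:core} provides a quadratic form $Q(y)=y^tMy$ such that $w(\nu)S^\bu(f)=\Tr(MC_\bu)$ for every model with output law $\nu$. Taking $\bu=\{1,\dots,p\}$ gives $\Tr(M\Sigma)=w(\nu)>0$. Hence $M\ne0$ and $S^\bu(f)=S^\bu(M;f)$.

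For the remaining assertions, take $y,z\in\R^k$ and consider the model
\begin{equation}\label{e:test}
Y=X_1y+X_2z+X_3,\qquad X_1,X_2\text{ fair signs},\quad X_3\sim\gamma.
\end{equation}
The indices of $X_1$ and $X_2$ are $Q(y)$ and $Q(z)$, up to a common positive factor. So $S$ determines $M$ up to a positive factor, which completes (i). Moreover, if $O$ preserves rankings, then
\[
Q(y)\le Q(z)\iff Q(Oy)\le Q(Oz).
\]
Any two distinct unit vectors are exchanged by a reflection. In case (ii), $Q$ is therefore constant on the unit sphere, and $M$ is a multiple of $\Id_k$.

In case (iii), suppose that $M_{ii}>0$ and $M_{jj}>0$ with $i\ne j$. Choose $y$ and $z$ on the $i$th and $j$th coordinate axes with $Q(y)=Q(z)=1$. Doubling the $i$th coordinate contradicts the last equivalence. So $M$ has only one nonzero diagonal entry. Being positive semidefinite, it has no other nonzero entry. \qed

\section{The case of continuous indices}\label{s:cont}

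We now drop (H4), so as to include $T_\bu$. Some other assumption is then needed. For instance, let $k=1$. Use the Sobol index for all models, except when $Y$ is a fair sign. In that case put $S^\bu(f)=\E(Z^2+Z^3/3)$, where $Z=\E(Y|X_\bu)$. This index satisfies (H1). It satisfies (H2) because $z^2+z^3/3$ is convex on $[-1,1]$. It satisfies (H3) because two non-interacting inputs add to $Z$ increments that are independent and centered given $X_\bu$. Yet it is not a function of $C_\bu$ and of the law of $Y$.

We call an index \emph{continuous} if $S^\bu(f_n)\to S^\bu(f)$ whenever $f_n,f$ are models with the same inputs and $f_n\to f$ in $L^2$. We equip $\cP$ with the quadratic Wasserstein distance $W_2$. Convergence for $W_2$ is weak convergence together with convergence of the second moments \cite[Theorem 6.9]{Villani}.

\begin{theorem}\label{t:cont}
An index is continuous and satisfies {\rm(H1)--(H3)} if and only if
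\[
S^\bu(f)=\Tr\big(M(\nu)\,C_\bu\big),\qquad \nu\text{ being the law of }Y,
\]
where $M$ is a continuous map from regular laws to symmetric positive semidefinite matrices, with $\Tr(M(\nu)\Sigma)=1$. The map $M$ is unique.
\end{theorem}

\noindent\emph{Proof:} Sufficiency follows from Proposition \ref{p:easy} and the $L^2$-continuity of conditional expectations. Conversely, let $S$ be continuous and satisfy (H1)--(H3), and let $s$ be as in \eqref{e:s}. In Steps 1 to 3, the support of $\nu$ is exactly the grid $B_n=(n^{-1}\mathbb Z\cap[-n,n])^k$. Lemma \ref{l:chain} then provides $s_\nu$ and a concave function $\psi$ on the simplex of all laws on $B_n$.

\medskip
\emph{Step 1: $\psi$ is a polynomial of degree at most $3$.} By \eqref{e:gap}, the identity $D_\mu(2a)=4D_\mu(a)$ reads
\[
\psi(\mu+2a)-4\psi(\mu+a)+6\psi(\mu)-4\psi(\mu-a)+\psi(\mu-2a)=0.
\]
It holds whenever $\mu\pm2a$ lie in the simplex. Parametrize any closed segment of the simplex by $[0,1]$. At rational points, $\psi$ agrees with its cubic interpolant at $0,\frac13,\frac23,1$. A concave function is continuous on $(0,1)$, so the two agree on the whole segment.

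On a small cube in the relative interior of the simplex, Lagrange interpolation in each coordinate shows that $\psi$ is a polynomial. Its degree is at most $3$, because this is true along every line. The equality extends to the whole simplex along the segments starting from the center of the cube.

\medskip
\emph{Step 2: up to an affine term, $\psi$ only depends on the mean.} Let $e_1,\dots,e_k$ be the canonical basis divided by $n$. Suppose that $y$, $y+e_i$, $y+e_j$ and $y+e_i+e_j$ belong to $B_n$, where $i=j$ is allowed. Put
\[
d=\tfrac14\big(\delta_{y+e_i+e_j}-\delta_{y+e_i}-\delta_{y+e_j}+\delta_y\big).
\]
Let $\mu$ be interior to the simplex. Take fair signs $A,B$, a variable $J\sim\mathrm{Bernoulli}(t)$ and $Y'\sim\mu$, all independent, and set
\[
Y=J\big(y+\mathbf 1_{A=1}e_i+\mathbf 1_{B=1}e_j\big)+(1-J)Y'.
\]
The law of $Y$ given $(A,B)$ is $\mu+t(a_0+Aa+Bb+ABd)$, where $a_0,a,b$ do not depend on $t$. By \eqref{e:mod} for $s_\nu$ and by \eqref{e:gap},
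\begin{multline*}
\E\,\psi\big(\mu+t(a_0+Aa+Bb+ABd)\big)+\psi(\mu+ta_0)\\
=\E\,\psi\big(\mu+t(a_0+Aa)\big)+\E\,\psi\big(\mu+t(a_0+Bb)\big).
\end{multline*}
Comparing the coefficients of $t^2$ gives $\psi''(\mu)(d,d)=0$. The Hessian $\psi''(\mu)$ is negative semidefinite, so $\psi''(\mu)(d,\cdot)=0$. As $\mu$ is arbitrary, the derivative of the polynomial $\psi$ in the direction $d$ is constant.

A function on $B_n$ that is annihilated by all such measures $d$ has constant first differences, so it is affine. By duality, these measures span the signed measures on $B_n$ with zero mass and zero mean. Choose a linear map $L$ from $\R^k$ to the measures of zero mass on $B_n$, with $m(Lz)=z$. For $z=m(\alpha)-m(\nu)$, the measure $\alpha-\nu-Lz$ has zero mass and zero mean. Extending $\psi$ as a polynomial, we deduce that $\psi(\alpha)-\psi(\nu+Lz)$ is affine in $\alpha$. Therefore
\begin{equation}\label{e:QR}
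-\psi(\alpha)=(Q+R)\big(m(\alpha)-m(\nu)\big)+\text{an affine function of }\alpha,
\end{equation}
where $Q$ and $R$ are homogeneous polynomials of degrees $2$ and $3$.

The function $Q+R$ is convex on $[-n,n]^k-m(\nu)$. Suppose that $|m(\nu)|\le n/2$. For a unit vector $z$, convexity gives $2Q(z)+6tR(z)\ge0$ for $|t|\le n/2$. Hence
\begin{equation}\label{e:cubic}
Q\ge0,\qquad |R(z)|\le\frac{|z|}{n}\,Q(z)\quad\text{for all }z\in\R^k.
\end{equation}

\medskip
\emph{Step 3: outputs on a grid.} For $Y\sim\nu$, we have
\begin{equation}\label{e:grid}
s[Y|Z]=\E\,(Q+R)\big(\E(Y|Z)-\E Y\big).
\end{equation}
When $Z$ takes finitely many values, this follows from \eqref{e:gap} and \eqref{e:QR}. In general, let $Z_l$ be finite-valued functions of $Z$ whose $\sigma$-fields increase to that of $Z$. The probability vectors $\mathbb P_{Y|Z_l}$ converge almost surely to $\mathbb P_{Y|Z}$. Order $B_n$, and sample from all these vectors by inverting their distribution functions at the same $U$. We obtain bounded outputs $\tilde Y_l\to\tilde Y$, almost surely, with inputs $(Z,U)$. They satisfy $[\tilde Y_l|Z]=[Y|Z_l]$ and $[\tilde Y|Z]=[Y|Z]$. Continuity of $S$ gives \eqref{e:grid}.

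\medskip
\emph{Step 4: general outputs.} Let $\nu$ be any regular law, and let $f$ be a model with output $Y\sim\nu$. Using one additional input, define an output $Y_n$ as follows. With probability $1-n^{-3}$, it is the point of $B_n$ nearest to $Y$, ties being broken by a fixed rule. Otherwise it is uniform on $B_n$. Then $Y_n\to Y$ in $L^2$. The law of $Y_n$ has support $B_n$ and only depends on $\nu$. Let $Q_n(z)=z^tM_nz$ and $R_n$ be the corresponding forms.

For any group $\bu$, the variables $\zeta_n=\E(Y_n|X_\bu)-\E Y_n$ converge in $L^2$, and $|\zeta_n|\le2n\sqrt k$. By uniform integrability, $\E|\zeta_n|^3/n\to0$. So \eqref{e:cubic} and \eqref{e:grid} give
\[
s[Y_n|X_\bu]=\Tr(M_nC_\bu)+\|M_n\|\,o(1).
\]
For the group of all inputs, including the additional one, this reads $1=\Tr(M_n\Sigma)+\|M_n\|\,o(1)$. Since $\Sigma$ is positive definite and $M_n\ge0$ for large $n$, the sequence $(M_n)$ is bounded. Let $M(\nu)$ be one of its limit points, chosen in terms of $\nu$ alone. By continuity and (H1), $S^\bu(f)=\Tr(M(\nu)C_\bu)$ and $\Tr(M(\nu)\Sigma)=1$.

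\medskip
\emph{Step 5: uniqueness and continuity of $M$.} Let $Y\sim\nu$, and let $\chi$ satisfy $|\chi|\le1$ and $\E\chi(Y)=0$. Define a sign $Z$ by $\mathbb P(Z=1|Y)=(1+\chi(Y))/2$. The covariance matrix of $\E(Y|Z)$ is $zz^t$, with $z=\E(\chi(Y)Y)$. These vectors $z$ form a symmetric convex set. It lies in no hyperplane, since $\nu$ is regular, so it is a neighborhood of $0$. Hence only one symmetric matrix represents $S$ on the models with output law $\nu$.

Finally, let $\nu_n\to\nu$ be regular laws. The normalization shows that $(M(\nu_n))$ is bounded. Given a model with output $Y\sim\nu$, optimal couplings provide functions $Y_n$ of $(Y,U)$ with $Y_n\sim\nu_n$ and $Y_n\to Y$ in $L^2$. By continuity of $S$, every limit point of $(M(\nu_n))$ represents $S$ on the models with output law $\nu$. So it equals $M(\nu)$. \qed

\medskip
An index is \emph{stable under replication} if $S^{\bu\cup\bu'}(f(X)+f(X'))=S^\bu(f)$, where $X'$ is an independent copy of $X$ and $\bu'$ is the copy of $\bu$. Both $S_\bu$ and $T_\bu$ have this property.

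\begin{corollary}
Consider the continuous indices satisfying {\rm(H1)--(H3)}.
\begin{enumerate}
\item For $k=1$, the Sobol index is the only one.
\item For every $k$, $T_\bu$ is the only one that is stable under replication and invariant under all invertible affine maps of the output.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof:} For $k=1$, the normalization forces $M(\nu)=1/\Sigma$. For (ii), the index $T_\bu$ clearly has the stated properties. For the converse, we use the central limit theorem, as is done for scatter functionals in \cite{Virta}. By uniqueness of $M$, the two properties give
\[
M(\nu*\nu)=\tfrac12M(\nu),\qquad O^tM\big(\mathrm{law}(OY+b)\big)O=M(\nu)
\]
for $Y\sim\nu$, $O$ invertible and $b\in\R^k$. Let $Y_1,Y_2,\dots$ be independent with law $\nu$. Then $M$ takes the value $M(\nu)$ at the law of $2^{-n/2}\sum_{i\le2^n}(Y_i-m(\nu))$ for every $n$. These laws converge to $\mathcal N(0,\Sigma)$ for $W_2$, so $M(\nu)=M(\mathcal N(0,\Sigma))$. The matrix $M(\mathcal N(0,\Id_k))$ commutes with all isometries and has trace $1$, so it is $\Id_k/k$. Taking $O=\Sigma^{1/2}$ gives $M(\nu)=\Sigma^{-1}/k$. \qed

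\section{The case of functional outputs}\label{s:hilbert}

The trace index was extended in \cite{GJKL14} to outputs in a separable real Hilbert space $\mathbb H$. Our definitions carry over, a law being regular when its covariance operator is injective. Lemma \ref{l:flat} and Step 5 of the proof of Proposition \ref{p:core} use Lebesgue densities, so here we assume continuity. We do not know whether this assumption can be removed.

\begin{proposition}
The continuous indices for $\mathbb H$-valued outputs that satisfy {\rm(H1)--(H4)} are exactly the indices $\Tr(MC_\bu)/\Tr(M\Sigma)$, with $M$ a nonzero bounded positive self-adjoint operator. Among them, the trace index is the only one for which the surjective linear isometries preserve rankings.
\end{proposition}

\noindent\emph{Proof:} These indices have the stated properties, as in Proposition \ref{p:easy}. Conversely, Lemma \ref{l:chain} and the construction of $\Phi$ in Section \ref{ss:proof} do not use the dimension. Let $Y=f(X_1,\dots,X_p)\in L^2(\Omega,\mathbb H)$ have law $\nu$, not necessarily regular, and let $X_{p+1}\sim\gamma$. By \eqref{e:w}, $w(\nu*\gamma)\,c(\gamma,\nu)=w(\gamma)=1$. Therefore
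\[
\Phi[Y|X_\bu]=\frac{S^\bu(f+X_{p+1})}{S^{\{p+1\}}(f+X_{p+1})},
\]
and $\Phi[Y|X_\bu]$ is continuous in $f$ for the $L^2$ norm.

Put $Q(y)=\Phi[Ay|A]$, where $A$ is a fair sign. Apply Proposition \ref{p:core} in each finite-dimensional subspace of $\mathbb H$. It shows that $Q$ is a positive semidefinite quadratic form, and that
\[
\Phi[Y|X_\bu]=\E\,Q\big(\E(Y|X_\bu)-\E Y\big)
\]
when $Y$ takes its values in such a subspace. Since $Q$ is continuous, it is the form of a bounded operator $M$. Projecting $Y$ on the first $n$ vectors of an orthonormal basis and letting $n\to\infty$ extends the formula to every $Y$. We conclude as in Section \ref{ss:proof}, using the model \eqref{e:test} for the last assertion. \qed

\end{document}
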